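\documentclass[12pt]{article}

\usepackage{amsthm,amsmath,amsfonts,algorithm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\1}{\mathbf 1}
\newcommand{\F}{\mathcal F}
\newcommand{\R}{\mathbb R}

\title{Optimal Thresholds for Exact Recovery\\ of Clusters in Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $T(x) = T_0 + xE$ be a stochastic perturbation of a direct sum $T_0$ of $k \geq 2$ irreducible stochastic matrices of orders $n_1 \geq \ldots \geq n_k$, and let $\sigma$ be the smallest nonzero singular value of $I - T_0$. Cole showed that the blocks of $T_0$ can be recovered exactly from $T(x)$ when $x = O\big(\frac{\sigma}{\|E\|_2\sqrt{n_1}}\big)$, and asked whether this is optimal. We improve this result in two ways. First, we determine the threshold together with its leading constant: with $m = \sqrt{n_1n_2/(n_1 + n_2)}$, recovery is possible in polynomial time when $x \leq \frac{\sigma}{(2m + 4)\|E\|_2}$, and is impossible in general if $2m + 4$ is replaced by $2m$. Second, we remove the dependence on the cluster sizes by also using the row norms of $E$: recovery is possible in polynomial time when $x < \frac{\sigma}{\|E\|_\infty + 2\|E\|_2}$. Neither coefficient in this denominator can be lowered, however much the other is raised. The second result also holds one cluster at a time. The chains need not be reversible, and the algorithms for recovering all clusters are given only $T(x)$ and $k$.
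\end{abstract}

\section{Introduction}

A Markov chain is nearly decoupled if a small change in its transition matrix splits it into several closed classes, called clusters. Finding these classes from the perturbed matrix is a standard model for the identification of metastable sets~\cite{DHFS}. Cole and Kirkland~\cite{CK} approached this problem through the singular vectors of the Laplacian $I - T$. Cole~\cite{Cole} then obtained an exact recovery guarantee by comparing the columns of the projection onto the bottom singular subspace.

We work in the model of~\cite{Cole}. The input is a stochastic matrix $T(x) = T_0 + xE$, where $T_0$ is an unknown direct sum of $k$ irreducible stochastic matrices. Write $\sigma$ for the smallest nonzero singular value of $I - T_0$, write $n_1 \geq n_2$ for the two largest cluster sizes, and put $m := \sqrt{n_1n_2/(n_1 + n_2)}$. With its constants made explicit, the guarantee of~\cite[Section~3]{Cole} is that all clusters can be recovered when
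\begin{equation}\label{eqn:cole}
x < \frac{\sigma}{(8m + 2)\|E\|_2}.
\end{equation}
We know of no later improvement in this model. That paper closes with two questions: whether~\eqref{eqn:cole} is optimal, and whether a single cluster can be recovered exactly under a weaker condition. We answer both, and prove the following.

\begin{itemize}
\item \textbf{The optimal threshold in the spectral norm} (Section~\ref{sec:spectral}). All clusters can be recovered in polynomial time when
\begin{equation}\label{eqn:spectral}
x \leq \frac{\sigma}{(2m + 4)\|E\|_2}.
\end{equation}
This range is larger than~\eqref{eqn:cole} for all cluster sizes, by a factor which tends to $4$. No algorithm, efficient or not, can replace $2m + 4$ by $2m$ (Theorem~\ref{thm:lower1}).

\item \textbf{A threshold free of the cluster sizes} (Section~\ref{sec:free}). All clusters can be recovered in polynomial time when
\begin{equation}\label{eqn:free}
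x < \frac{\sigma}{\|E\|_\infty + 2\|E\|_2},
\end{equation}
where $\|E\|_\infty$ is the largest absolute row sum. Each of the two coefficients is optimal (Theorem~\ref{thm:lower2}).

\item \textbf{Exact recovery of one cluster} (Section~\ref{sec:one}). Given the smallest cluster size $n_k$, a cluster can be found exactly when $x < \frac{\sigma}{(2\sqrt{n_k} + 2)\|E\|_2}$. More generally, we compute a list of fewer than $2n$ sets which contains every cluster that meets a condition on its own size and its own singular values.
\end{itemize}

Condition~\eqref{eqn:free} can allow a perturbation larger than~\eqref{eqn:cole} by a factor of order $\sqrt n$. For instance, let $T(x) = (1 - x)T_0 + xW$, where $T_0$ and $W$ are doubly stochastic. Then~\eqref{eqn:free} holds for all $x < \sigma/6$. If there are two equal clusters and all entries of $W$ are $1/n$, then~\eqref{eqn:cole} requires $x < \sigma/(4\sqrt n + 2)$.

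The closest earlier results without a dependence on the sizes concern undirected graphs. Ling and Strohmer~\cite{LS} showed that a semidefinite program recovers a partition if the outside degree of every vertex is less than $1/4$ of the least algebraic connectivity of a part. Boedihardjo, Deng and Strohmer~\cite{BDS} showed that the constant $1/2$ suffices for the partition to minimize the ratio cut, and that spectral clustering finds a balanced partition with a further loss of order $\log n$. In our model these results correspond to a symmetric $T_0$, with $-xE$ the Laplacian of the edges between clusters. The general case behaves differently. There $\sigma$ may exceed the eigenvalue gap by a factor of order $\sqrt n$, and no bound on $x\|E\|_\infty/\sigma$ by an absolute constant suffices to determine the clusters; see Section~\ref{sec:lower}.

Our first algorithm uses the averaging argument and the removal of one cluster at a time from~\cite{CFR,Cole19} and~\cite[Section~4]{Cole}. What we add is a test which certifies a candidate set and completes it to an exact cluster. Our second algorithm follows the sum-of-squares method~\cite{Lasserre,BS}, in which a low-degree proof of identifiability is turned into a semidefinite program; see~\cite{HL,KSS} for its use in clustering, and~\cite{DHLSS} for a version with spectral norm constraints in random block models. Here we apply the method to the spectral norm of the Laplacian of the transitions that cross a cut.

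\subsection{Notation}

The following conventions apply in all sections.

\begin{itemize}
\item $T_0 \in \R^{n \times n}$ -- up to a permutation of the states, a direct sum of $k$ irreducible stochastic matrices, where $2 \leq k < n$. The index sets of the summands are the \emph{clusters}, and their sizes are $n_1 \geq \ldots \geq n_k$. The letters $S$ and $S'$ always denote clusters.

\item $m := \sqrt{n_1n_2/(n_1 + n_2)}$. Thus $1/|S| + 1/|S'| \geq 1/m^2$ whenever $S \neq S'$.

\item $T := T_0 + xE$ -- the input, which is stochastic. Here $x > 0$, so $E\1 = 0$. We put $\delta := x\|E\|_2$, $L := I - T$ and $L_0 := I - T_0$.

\item $A[X, Y]$ -- the submatrix of $A$ with rows in $X$ and columns in $Y$.

\item $\1_X$ -- the indicator vector of $X$, and $Q_X := \1_X\1_X^\top/|X|$. The \emph{projection of a partition} is the sum of $Q_X$ over its parts $X$. We write $J_s$ for the $s \times s$ all-ones matrix.

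\item $\sigma_S$ -- the second smallest singular value of $L_0[S, S]$, or $\infty$ if $|S| = 1$. By irreducibility, the kernel of $L_0[S, S]$ consists of the constant vectors, so $\sigma = \sigma_{n - k}(L_0) = \min_S\sigma_S$.

\item $C_X$ -- the \emph{cut Laplacian} of $X \subseteq [n]$. We say that $X$ \emph{separates} $i$ and $j$ if it contains exactly one of them, and define
\[(C_Xu)_i := \sum_{j \,:\, X \text{ separates } i \text{ and } j}T_{ij}(u_i - u_j).\]

\item $\eta_X := \|L\1_X\|_\infty$. Since $|(L\1_X)_i|$ is the probability that a step from $i$ crosses between $X$ and its complement, $\eta_X \leq 1$.

\item $g_X := \min\{\|L[X, X]u\|_2 : \|u\|_2 = 1,\ u \perp \1\}$, or $\infty$ if $|X| = 1$.
\end{itemize}

\section{Perturbation of projections and cuts}

Let $R$ be a union of $l$ clusters. Let $P_R$ be the projection of the partition of $R$ into clusters, and let $\hat P_R$ be the orthogonal projection onto the right singular subspace for the $l$ smallest singular values of $L[R, R]$. Both act on $\R^R$. The first lemma is a case of Wedin's theorem~\cite{Wedin}, and we include its short proof.

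\begin{lemma}\label{lemma:proj}
If $2\delta < \sigma$, then $\hat P_R$ is well defined and $\|\hat P_R - P_R\|_2 \leq \delta/(\sigma - \delta)$.
\end{lemma}

\begin{proof}
By Weyl's inequalities, $l$ singular values of $L[R, R]$ are at most $\delta$, and any others are at least $\sigma - \delta > \delta$. A vector $u$ in the range of $P_R$ has $L_0[R, R]u = 0$, so
\[(\sigma - \delta)\|(I - \hat P_R)u\|_2 \leq \|L[R, R]u\|_2 \leq \delta\|u\|_2.\]
Finally, $\|\hat P_R - P_R\|_2 = \|(I - \hat P_R)P_R\|_2$, because the two orthogonal projections have equal rank.
\end{proof}

The second lemma bounds the three quantities attached to a set when that set is a cluster.

\begin{lemma}\label{lemma:cut}
Every cluster $S$, of size $s$, satisfies
\[\|C_S\|_2 \leq \eta_S + \delta, \qquad g_S \geq \sigma_S - \delta, \qquad \eta_S \leq \min\left\{\frac x2\|E\|_\infty,\ \delta\sqrt{\frac{s(n - s)}n}\right\}.\]
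\end{lemma}

\begin{proof}
We have $C_S = D - M$, where $D$ is diagonal with entries $|(L\1_S)_i|$, and $M$ consists of the two off-diagonal blocks $T[S, S^c]$ and $T[S^c, S]$. These are also blocks of $xE$, and $\|M\|_2$ is the larger of their norms. This proves the first inequality. The second holds because $\|L_0[S, S]u\|_2 \geq \sigma_S\|u\|_2$ for $u \perp \1$.

For the third, note that $L\1_S = -xE\1_S$. Since $E\1 = 0$, we have $E\1_S = E(\1_S - \frac12\1) = E(\1_S - \frac sn\1)$. Now use $\|\1_S - \frac12\1\|_\infty = \frac12$ and $\|\1_S - \frac sn\1\|_2^2 = s(n - s)/n$.
\end{proof}

\section{Exact recovery at the spectral norm threshold}\label{sec:spectral}

In this section we assume~\eqref{eqn:spectral} and put
\[\epsilon := \frac1{2m + 3}.\]
Fix a union $R$ of $l \geq 2$ clusters, and abbreviate $P := P_R$ and $\hat P := \hat P_R$. Lemma~\ref{lemma:proj} gives $\|\hat P - P\|_2 \leq \epsilon$. In the next two lemmas, all sets are subsets of $R$ and all vectors lie in $\R^R$.

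A \emph{ball} is a set of the form $\{i : \|\hat P(e_i - e_j)\|_2 \leq r\}$, where $j \in R$, $r \geq 0$, and the $e_i$ are the standard basis vectors. There are at most $n^2$ balls.

\begin{lemma}\label{lemma:ball}
At least one cluster is a ball.
\end{lemma}

\begin{proof}
The matrix $\hat P - P$ has rank at most $2l$, so $\sum_j\|(\hat P - P)e_j\|_2^2 \leq 2l\epsilon^2$. Some cluster $S$ contributes at most $2\epsilon^2$ to this sum. Writing $s := |S|$, we find $j \in S$ with $\|(\hat P - P)e_j\|_2 \leq \epsilon\sqrt{2/s}$. Hence, for every $i$, the numbers $\|\hat P(e_i - e_j)\|_2$ and $\|P(e_i - e_j)\|_2$ differ by at most
\[r := \epsilon\big(1 + \sqrt{2/s}\big).\]
The second number is $0$ if $i \in S$, and is $\rho := \sqrt{1/s + 1/|S'|}$ if $i$ lies in another cluster $S'$. Since $1 \leq m\rho$ and $1/\sqrt s \leq \rho$, we have $2r \leq \epsilon(2m + 2\sqrt2)\rho < \rho$. So $S$ is the ball with center $j$ and radius $r$.
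\end{proof}

We do not know which ball this is, so we need a test. Call a nonempty set $X$ \emph{admissible} if
\[\|(\hat P - Q_X)w\|_2 \leq \epsilon\|w\|_2 \quad \text{for all $w$ supported on $X$.}\]
Checking this amounts to computing one spectral norm. Define the \emph{completion} of $X$ by
\[\overline X := X \cup \left\{i \notin X : \left\|\hat P\left(e_i - \frac{\1_X}{|X|}\right)\right\|_2 \leq \epsilon\sqrt{1 + \frac1{|X|}}\right\}.\]

\begin{lemma}\label{lemma:admissible}
Every cluster is admissible. Conversely, every admissible set $X$ is contained in a cluster, and that cluster is $\overline X$.
\end{lemma}

\begin{proof}
If $w$ is supported on a cluster $S$, then $Q_Sw = Pw$. This gives the first claim.

Let $X$ be admissible and put $t := 4\epsilon^2 = (m + \frac32)^{-2}$, so that $t < 1/(m^2 + 2) < 1/2$. By the triangle inequality,
\begin{equation}\label{eqn:adm}
\|(P - Q_X)w\|_2^2 \leq t\|w\|_2^2 \quad \text{for all $w$ supported on $X$.}
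\end{equation}
For $w = \1_X$ this reads
\[\sum_S|X \cap S|\left(1 - \frac{|X \cap S|}{|S|}\right) \leq t|X|.\]
Hence there is a cluster $S$ for which $Y := X \cap S$ has at least $(1 - t)|S| > |S|/2$ elements.

For $i \notin Y$ put $w_i := e_i - \1_Y/|Y|$. Suppose that $i$ lies in a cluster $S' \neq S$, and let $\rho^2 := 1/|S| + 1/|S'|$. Then $\|Pw_i\|_2^2 = \rho^2$, while
\[\|w_i\|_2^2 = 1 + \frac1{|Y|} \leq 1 + \frac2{|S|} \leq (m^2 + 2)\rho^2 < \frac{\rho^2}t.\]
Therefore
\begin{equation}\label{eqn:foreign}
\|Pw_i\|_2 > 2\epsilon\|w_i\|_2 \quad \text{for all } i \notin S.
\end{equation}
If such an $i$ belonged to $X$, then $w_i$ would be supported on $X$ with $Q_Xw_i = 0$, and~\eqref{eqn:foreign} would contradict~\eqref{eqn:adm}. So $X = Y \subseteq S$.

Now~\eqref{eqn:foreign} gives $\|\hat Pw_i\|_2 > \epsilon\|w_i\|_2$ for $i \notin S$. For $i \in S \setminus X$ we have $Pw_i = 0$, and so $\|\hat Pw_i\|_2 \leq \epsilon\|w_i\|_2$. Together these say that $\overline X = S$.
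\end{proof}

The two lemmas produce one cluster without error, so we can delete it and repeat.

\begin{algorithm}[H]
\caption{Exact recovery by iterated projection}\label{alg:proj}
Set $R := [n]$. For $l = k, k - 1, \ldots, 2$, compute the projection $\hat P$ for the $l$ smallest singular values of $L[R, R]$, find an admissible ball $X$, output $\overline X$, and delete $\overline X$ from $R$. Finally, output $R$.
\end{algorithm}

This takes $k - 1$ singular value decompositions and at most $kn^2$ spectral norm computations. As in~\cite{Cole}, we count these as polynomial-time operations.

\begin{theorem}\label{thm:spectral}
If $x\|E\|_2 \leq \sigma/(2m + 4)$, then all clusters can be recovered in polynomial time from $T$ and $k$.
\end{theorem}

\begin{proof}
Suppose first that $m$ is known. By induction, $R$ is a union of $l$ clusters at the start of step $l$ of Algorithm~\ref{alg:proj}. Indeed, Lemmas~\ref{lemma:ball} and~\ref{lemma:admissible} show that an admissible ball exists and that the set deleted is a cluster. So the output is correct.

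If $m$ is unknown, run Algorithm~\ref{alg:proj} with each of the values $\sqrt{ab/(a + b)}$, for integers $1 \leq b \leq a \leq n$. Discard the runs which fail to produce $k$ nonempty sets. Among the other outputs, choose a partition whose projection $P'$ minimizes $\|\hat P_{[n]} - P'\|_2$. The true partition is a candidate, so the minimum is at most the true $\epsilon$. Since $P'w = Q_Xw$ for $w$ supported on a part $X$, every part is admissible for $R = [n]$ and the true $\epsilon$. By Lemma~\ref{lemma:admissible}, the chosen partition refines the true one. Both have $k$ parts, so they are equal.
\end{proof}

\section{Exact recovery independent of the cluster sizes}\label{sec:free}

We now assign to a cut $Y$ the cost $\|C_Y\|_2$. By Lemma~\ref{lemma:cut}, cutting a cluster $S$ away from the other states costs at most $\eta_S + \delta$. We will see that any cut which splits $S$ costs at least $\sigma_S - \eta_S - \delta$. We cannot search over all cuts, so we prove this lower bound for a convex relaxation. In this section and the next, $T$ has rational entries and running times are measured in bit operations.

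\subsection{Relaxed cuts}

Let $\xi_1, \ldots, \xi_n$ be the coordinate functions on $\{0, 1\}^n$. Let $\F_p$ be the space of functions with basis $\prod_{i \in A}\xi_i$, $1 \leq |A| \leq p$. For $f \in \F_3$, let $[f]$ be the Euclidean norm of its coefficients in this basis. Put $c_{ij} := (\xi_i - \xi_j)^2$. The value of $c_{ij}$ at $\1_Y$ indicates whether $Y$ separates $i$ and $j$, and we have the identity
\begin{equation}\label{eqn:boolean}
(1 - c_{ij})(\xi_i - \xi_j) = 0.
\end{equation}
For a tuple $w = (w_1, \ldots, w_n) \in \F_1^n$, define $C_\xi w \in \F_3^n$ by
\[(C_\xi w)_i := \sum_jT_{ij}c_{ij}(w_i - w_j).\]

Consider a positive semidefinite bilinear form on $\F_3$, with seminorm $|\cdot|$. For tuples we write $|w|^2 := \sum_i|w_i|^2$ and $[w]^2 := \sum_i[w_i]^2$. Given $\theta, \beta \geq 0$, we call the form a \emph{relaxed cut of cost $\theta$ and tolerance $\beta$} if
\begin{align}
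|(1 - c_{ij})f|^2 &\leq |f|^2 + \beta^2[f]^2 && \text{for all $i, j$ and all $f \in \F_1$,} \label{eqn:r1}\\
|C_\xi w|^2 &\leq \theta^2|w|^2 + \beta^2[w]^2 && \text{for all $w \in \F_1^n$.} \label{eqn:r2}
\end{align}
It \emph{separates} $i$ and $j$ if $|\xi_i - \xi_j| \geq 1$. The tolerance is needed only for computation.

A set $Y$ with $\|C_Y\|_2 \leq \theta$ gives a relaxed cut of cost $\theta$ and tolerance $0$, namely the form $(f, f') \mapsto f(\1_Y)f'(\1_Y)$. Indeed, $c_{ij}(\1_Y) \in \{0, 1\}$ and $(C_\xi w)(\1_Y) = C_Y\,w(\1_Y)$. This form separates the same pairs as $Y$.

\begin{theorem}\label{thm:split}
Let $X \subseteq [n]$. If a relaxed cut of cost $\theta$ and tolerance $\beta$ separates two states of $X$, then
\[\theta \geq g_X - \eta_X - 3\beta\sqrt n.\]
\end{theorem}

\begin{proof}
Define $w \in \F_1^n$ by
\[w_i := \xi_i - \frac1{|X|}\sum_{r \in X}\xi_r \quad (i \in X), \qquad w_i := 0 \quad (i \notin X).\]
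Then $\sum_iw_i = 0$ and $[w]^2 = |X| - 1 \leq n$. If $a, b \in X$ are the separated states, then $1 \leq |w_a - w_b| \leq \sqrt2\,|w|$.

Since $T$ is stochastic, $(Lw)_i = \sum_jT_{ij}(w_i - w_j)$. For $i, j \in X$ we have $w_i - w_j = \xi_i - \xi_j$. So~\eqref{eqn:boolean} gives, for every $i \in X$,
\begin{equation}\label{eqn:key}
(Lw)_i = (C_\xi w)_i + z_i, \qquad z_i := \sum_{j \notin X}T_{ij}(1 - c_{ij})w_i.
\end{equation}
The coefficients $T_{ij}$ in $z_i$ are nonnegative and sum to at most $\eta_X$. By~\eqref{eqn:r1} and the triangle inequality, $|z_i|^2 \leq \eta_X^2(|w_i|^2 + \beta^2[w_i]^2)$. Thus the tuple $z = (z_i)_{i \in X}$ satisfies $|z| \leq \eta_X|w| + \beta\sqrt n$. By~\eqref{eqn:r2}, we also have $|C_\xi w| \leq \theta|w| + \beta\sqrt n$.

To bound the left side of~\eqref{eqn:key} from below, write $|f|^2 = \sum_\alpha\lambda_\alpha(f)^2$ for suitable linear functionals $\lambda_\alpha$ on $\F_3$. Each real vector $(\lambda_\alpha(w_i))_{i \in X}$ is orthogonal to $\1$. Applying the definition of $g_X$ to it and summing over $\alpha$, we get $\sum_{i \in X}|(Lw)_i|^2 \geq g_X^2|w|^2$. Hence~\eqref{eqn:key} yields
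\[g_X|w| \leq (\theta + \eta_X)|w| + 2\beta\sqrt n.\]
Dividing by $|w| \geq 1/\sqrt2$ finishes the proof.
\end{proof}

\subsection{Computing the cost of separating two states}

\begin{lemma}\label{lemma:compute}
Given $T$ and a rational $\mu \in (0, 1)$, we can compute in polynomial time numbers $t_{ij} = t_{ji}$, for $i \neq j$, such that for every $X \subseteq [n]$:
\begin{itemize}
\item If $X$ separates $i$ and $j$, then $t_{ij} \leq \|C_X\|_2 + \mu$.
\item If $X$ contains $i$ and $j$, then $t_{ij} \geq g_X - \eta_X - \mu$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\beta := \mu/(3n)$, and fix $i < j$ and a rational $\theta \geq 0$. Represent forms by their Gram matrices in the monomial basis, which have order at most $n^3$. Let $K_\theta$ be the set of Gram matrices, with entries in $[-2, 2]$, of relaxed cuts of cost $\theta$ and tolerance $\beta$ which separate $i$ and $j$. Conditions~\eqref{eqn:r1} and~\eqref{eqn:r2} say that certain matrices of orders $n$ and $n^2$, depending affinely on the Gram matrix, are positive semidefinite. So $K_\theta$ is defined by polynomially many rational linear matrix inequalities of polynomial size. Gaussian elimination gives an exact separation oracle for it.

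Suppose that some set $Y$ with $\|C_Y\|_2 \leq \theta$ separates $i$ and $j$. Let $G$ be the Gram matrix of its form, whose entries are $0$ and $1$. The sum of the absolute values of the coefficients is submultiplicative for functions on $\{0, 1\}^n$, and is at most $4$ for each $c_{ab}$. It follows that
\[[(1 - c_{ab})f] \leq 5\sqrt n\,[f] \quad \text{and} \quad [C_\xi w] \leq 8n[w] \qquad (f \in \F_1,\ w \in \F_1^n).\]
Put $h := \beta^2/(64n^2)$ and let $0 \preceq H \preceq hI$. Adding $H$ to $G$ raises the left sides of~\eqref{eqn:r1} and~\eqref{eqn:r2} by at most the tolerance terms, and lowers no seminorm. Hence $G + H \in K_\theta$, and $K_\theta$ contains a ball of radius $h/2$ in the Frobenius norm.

Given such an oracle for a bounded convex set, the ellipsoid method~\cite[Chapter~3]{GLS} either finds a point of the set or concludes that it contains no ball of a prescribed radius. The time is polynomial in the dimension and the bit lengths of the data. We therefore have a polynomial-time test which, for a given $\theta$, either finds a point of $K_\theta$ or concludes that every set separating $i$ and $j$ has cost greater than $\theta$.

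Now bisect the interval $[0, 2n]$ until its length is at most $\mu$. The test lets us maintain two properties: $K_\theta$ is nonempty at the right endpoint, and the left endpoint is at most the cost of every set separating $i$ and $j$. They hold initially, since $0 \leq \|C_Y\|_2 \leq 2\sqrt n$ for all $Y$. Let $t_{ij}$ be the final right endpoint. The first claim is then immediate, and the second follows from Theorem~\ref{thm:split}.
\end{proof}

The accuracy $\mu$ can be fixed in advance. Let $d$ be the least common denominator of the entries of $T$, and put $\mu_0 := \frac13(5n^2d)^{-4n^2}$. This number has polynomial bit length.

\begin{lemma}\label{lemma:gap}
Let $X, Y \subseteq [n]$ with $|X| \geq 2$. If $g_X - \eta_X - \|C_Y\|_2$ is positive, then it is at least $3\mu_0$.
\end{lemma}

\begin{proof}
Let $s := |X|$. The number $g_X$ is a singular value of $A := L[X, X](I - J_s/s)$, and so is an eigenvalue of $\tilde A := \left[\begin{smallmatrix}0 & A\\ A^\top & 0\end{smallmatrix}\right]$. Define $\tilde C$ from $C_Y$ in the same way. The number $\lambda$ in the statement is an eigenvalue of the symmetric matrix $Z := \tilde A \otimes I - I \otimes \tilde C - \eta_XI$, of order at most $4n^2$. The matrix $sdZ$ has integer entries and spectral norm at most $sd(4\sqrt n + 1) \leq 5n^2d$. The product of its nonzero eigenvalues is a nonzero integer, so $sd\lambda \geq (5n^2d)^{1 - 4n^2}$. The claim follows.
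\end{proof}

\subsection{Recovering the clusters}

\begin{algorithm}[H]
\caption{Exact recovery by relaxed cuts}\label{alg:cut}
Compute the numbers $t_{ij}$ of Lemma~\ref{lemma:compute} with $\mu = \mu_0$. For $\tau \geq 0$, let $\Pi_\tau$ be the partition of $[n]$ into the connected components of the graph with edge set $\{ij : t_{ij} > \tau\}$. Return the distinct partitions $\Pi_\tau$.
\end{algorithm}

The partitions become finer as $\tau$ grows. So there are at most $n$ of them, no two have the same number of parts, and together they have at most $2n - 1$ distinct parts.

\begin{theorem}\label{thm:free}
Algorithm~\ref{alg:cut} runs in deterministic polynomial time and has the following properties.
\begin{enumerate}
\item Every cluster $S$ with $2\eta_S + 2\delta < \sigma_S$ is a part of one of the returned partitions.
\item If $2\max_S\eta_S + 2\delta < \sigma$, then exactly one returned partition has $k$ parts, and its parts are the clusters. In particular, this is the case whenever
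\[x\big(\|E\|_\infty + 2\|E\|_2\big) < \sigma.\]
\end{enumerate}
\end{theorem}

\begin{proof}
The running time follows from Lemma~\ref{lemma:compute}. All singletons are parts of $\Pi_\tau$ for large $\tau$, so in the first claim we may assume $|S| \geq 2$. By Lemma~\ref{lemma:cut},
\[\|C_S\|_2 \leq \eta_S + \delta < \sigma_S - \delta - \eta_S \leq g_S - \eta_S.\]
By Lemma~\ref{lemma:gap}, the two ends differ by at least $3\mu_0$. Take $\tau := \|C_S\|_2 + \mu_0$. Lemma~\ref{lemma:compute} gives $t_{ij} \leq \tau$ for $i \in S$ and $j \notin S$, and $t_{ij} > \tau$ for distinct $i, j \in S$. So $S$ is a part of $\Pi_\tau$.

Under the hypothesis of the second claim, the same estimates give
\begin{equation}\label{eqn:window}
\max_S\|C_S\|_2 < \min_S(g_S - \eta_S).
\end{equation}
Again the two sides differ by at least $3\mu_0$. Hence the single threshold $\tau := \max_S\|C_S\|_2 + \mu_0$ works for all clusters. The last sentence of the theorem follows from $2\eta_S \leq x\|E\|_\infty$.
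\end{proof}

Since $\eta_S \leq \delta\sqrt{n_1}$, the second claim also applies whenever $\delta < \sigma/(2\sqrt{n_1} + 2)$. Thus it contains the bound $x = O\big(\frac{\sigma}{\|E\|_2\sqrt{n_1}}\big)$ of~\cite{Cole}, whatever the value of $\|E\|_\infty$.

The proof also covers the range of~\cite{LS}. Suppose that $T_0$ is symmetric and that $-xE$ is the Laplacian of a weighted graph of maximum degree $\eta$ whose edges join different clusters. Then $g_S \geq \sigma$, $\eta_S \leq \eta$ and $\|C_S\|_2 \leq 2\eta$, so~\eqref{eqn:window} holds for $\eta < \sigma/3$.

\section{Exact recovery of one cluster}\label{sec:one}

The first part of Theorem~\ref{thm:free} involves neither the sizes nor the singular values of the other blocks. In terms of the spectral norm alone it gives the following.

\begin{corollary}\label{cor:one}
Let $\mathcal L$ be the list of the parts of the partitions returned by Algorithm~\ref{alg:cut}.
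\begin{enumerate}
\item A cluster $S$ of size $s$ belongs to $\mathcal L$ whenever
\[x\|E\|_2 < \frac{\sigma_S}{2\sqrt{s(n - s)/n} + 2}.\]
In that case, given $s$ and any state $i \in S$, it is the only set of size $s$ in $\mathcal L$ which contains $i$.
\item If $x\|E\|_2 < \sigma/(2\sqrt{n_k} + 2)$, then $\mathcal L$ contains sets of size $n_k$, and any such set $X$ which minimizes $\|L\1_X\|_2$ is a cluster.
\end{enumerate}
\end{corollary}

\begin{proof}
The first claim follows from Theorem~\ref{thm:free}, the last inequality of Lemma~\ref{lemma:cut}, and the fact that the parts containing $i$ are nested.

Under the hypothesis of the second claim, $\mathcal L$ contains a cluster $S$ of size $n_k$, and $\|L\1_S\|_2 \leq \delta\sqrt{n_k}$. So a minimizer $X$ has $\|L_0\1_X\|_2 \leq 2\delta\sqrt{n_k}$. With $P := P_{[n]}$, this gives
\[\|(I - P)\1_X\|_2^2 \leq \frac{4\delta^2n_k}{\sigma^2} < \frac{n_k}{(\sqrt{n_k} + 1)^2} < \frac{n_k}{n_k + 2}.\]
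Suppose that $X$ contains exactly $a$ states of a cluster of size $s$, where $0 < a < s$. Then $s \geq \max\{2, n_k\}$, and the left side is at least $a(1 - a/s) \geq 1 - 1/s \geq n_k/(n_k + 2)$. This is a contradiction. So $X$ is a union of clusters, and since $|X| = n_k$ it is a single cluster.
\end{proof}

\section{Optimality of the thresholds}\label{sec:lower}

Let $T_0$ and $T_0'$ be decoupled matrices with the same $n$, $k$ and $\sigma$, but with different clusters. Their average is a stochastic perturbation of both, with $xE = \pm\frac12(T_0' - T_0)$. We call these two instances an \emph{ambiguous pair}. No algorithm is correct on both, even if it is told $k$, $\sigma$, $x$ and the norms of $E$.

\begin{theorem}\label{thm:lower1}
Let $k \geq 2$, let $n_1 \geq \ldots \geq n_k \geq 1$ with $n_1 \geq 2$, and let $\sigma \in (0, 1]$. There is an ambiguous pair in which $T_0$ has these parameters and
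\[x\|E\|_2 = \frac\sigma2\sqrt{\frac{n_1 + n_2}{n_1(n_2 + 1)}}.\]
Both instances satisfy $x\|E\|_2 < \sigma/(2m)$, each with its own value of $m$.
\end{theorem}

\begin{proof}
Take a partition with parts $S_i$ of sizes $n_i$. Form a second partition by moving one state $v$ from $S_1$ to $S_2$. Let $P$ and $P'$ be their projections, and put $T_0 := I - \sigma(I - P)$ and $T_0' := I - \sigma(I - P')$. These matrices are stochastic with positive diagonal blocks, and all nonzero singular values of their Laplacians equal $\sigma$. We have $x\|E\|_2 = \frac\sigma2\|P - P'\|_2$.

Let $U := S_1 \cup S_2$ and $N := n_1 + n_2$. Then $P - P'$ is the difference of the orthogonal projections onto the lines spanned by
\[y := \1_{S_2} - \frac{n_2}N\1_U \qquad \text{and} \qquad y' := \1_{S_2 \cup \{v\}} - \frac{n_2 + 1}N\1_U.\]
Here $\|y\|_2^2 = n_1n_2/N$, $\|y'\|_2^2 = (n_1 - 1)(n_2 + 1)/N$ and $y^\top y' = (n_1 - 1)n_2/N$. The norm of $P - P'$ is the sine of the angle between the lines, so
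\[\|P - P'\|_2^2 = 1 - \frac{(n_1 - 1)n_2}{n_1(n_2 + 1)} = \frac{n_1 + n_2}{n_1(n_2 + 1)}.\]

It remains to check that $m^2 < n_1(n_2 + 1)/N$ for both partitions. This is clear for the first. In the second, one of the two largest sizes is $n_2 + 1$ and the other is at most $n_1$. So its value of $m^2$ is at most $n_1(n_2 + 1)/(N + 1)$.
\end{proof}

By Theorems~\ref{thm:spectral} and~\ref{thm:lower1}, the critical value of $\sigma/(x\|E\|_2)$ for recovery from $T$ and $k$ lies between $2m$ and $2m + 4$. When $k = 2$, either cluster determines the other and $s(n - s)/n = m^2$. So the denominator in the first part of Corollary~\ref{cor:one} is also optimal up to its additive constant.

\begin{theorem}\label{thm:lower2}
Let $a, b \geq 0$, and suppose that $a < 1$ or $b < 2$. Then there is an ambiguous pair with $x(a\|E\|_\infty + b\|E\|_2) < \sigma$.
\end{theorem}

\begin{proof}
If $a < 1$, take the pair of Theorem~\ref{thm:lower1} with $k = 2$, $\sigma = 1$, $n_1 = s + 1$ and $n_2 = s$. As $T_0$ and $T_0'$ are stochastic, $x\|E\|_\infty \leq 1$. Also $x\|E\|_2 \to 0$ as $s \to \infty$. So the inequality holds for large $s$.

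If $b < 2$, let $s \geq 2$ and $q := \sqrt s/(s + 1)$, and define
\[u := \begin{bmatrix}\1\\ -1\end{bmatrix}, \qquad v := \begin{bmatrix}\1/s\\ -1\end{bmatrix}, \qquad B_0 := \begin{bmatrix}J_s/s & 0\\ 0 & 1\end{bmatrix},\]
where $\1 \in \R^s$. The matrix $B_0$ is stochastic with two clusters, and
\[B_1 := B_0 - quv^\top = \begin{bmatrix}(1 - q)J_s/s & q\1\\ q\1^\top/s & 1 - q\end{bmatrix}\]
is stochastic and positive. We have $\|quv^\top\|_2 = 1$ and $\|quv^\top\|_\infty = 2q$. Moreover, $B_0$ is an orthogonal projection whose range contains $u$ and $v$. Hence all nonzero singular values of $I - B_0$ and of $I - B_1 = (I - B_0) + quv^\top$ equal $1$.

Now put $T_0 := B_0 \oplus B_1$ and $T_0' := B_1 \oplus B_0$. This is an ambiguous pair with $k = 3$, $\sigma = 1$, $x\|E\|_2 = \frac12$ and $x\|E\|_\infty = q$. Since $q \to 0$ as $s \to \infty$, we have $aq + b/2 < 1$ for large $s$.
\end{proof}

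The case $b = 0$ shows that the spectral norm cannot be dropped from~\eqref{eqn:free}, even at the price of a large constant. The matrix $B_1$ also shows that Theorem~\ref{thm:free} reaches chains for which a comparison of escape probabilities with the eigenvalue gap says nothing. Let $T_0 := B_1 \oplus B_1$, let $W$ be the permutation matrix which exchanges the two copies, and let $E := W - T_0$. Then $\sigma = 1$, $\|E\|_\infty = 2$ and $\|E\|_2 \leq 3$, so~\eqref{eqn:free} holds for all $x < 1/8$. Every state leaves its cluster with probability $x$, which may be a constant. On the other hand $(I - B_1)u = 2qu$, so the eigenvalue gap of each block is less than $2/\sqrt s$.

\section{Concluding remarks}

Three questions are left open. The first is the exact additive term in the spectral norm threshold, which we have placed between $0$ and $4$. The second is the exact region of pairs $(x\|E\|_\infty/\sigma,\ x\|E\|_2/\sigma)$ in which recovery is always possible. Theorem~\ref{thm:lower2} shows that~\eqref{eqn:free} is the best linear condition, but it does not rule out a larger region with a nonlinear boundary. The third concerns efficiency. Algorithm~\ref{alg:cut} solves semidefinite programs whose matrices have order about $n^3$, and it would be useful to reach~\eqref{eqn:free} with an algorithm as simple as Algorithm~\ref{alg:proj}.

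\end{document}
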